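# Nearly Sharp Local Complexity of Subspace Trust-Region Newton Steps for Nonconvex Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the reweighted $\ell_1$ method of Wang, Yang and Zhu has identified the signs of a solution, its trust-region variant reaches tolerance $\tau$ in $\tilde O(\tau^{-3/2})$ iterations. We determine how far this exponent can be lowered for least-squares and logistic losses with the five regularizers they consider. For least squares, the answer depends on the sign of the regularizer's fourth derivative.

If that derivative is positive somewhere, as for the arctangent penalty, $\Omega(\tau^{-3/2})$ iterations can be necessary with a well-conditioned design and $O(\log^5(1/\tau))$ variables. For the logistic loss, the same iteration lower bound holds with all five regularizers. If the derivative is negative everywhere, as for the $\ell_p$, logarithmic, fractional and exponential penalties, then least squares needs only $\tilde O((s+\Delta)\tau^{-1/2})$ iterations, where $s$ is the support size and $\Delta$ is the initial gap. Examples with $\Delta=O(s)$ attain this bound up to logarithmic factors, for $s$ ranging from order $\log^2(1/\tau)$ to order $\tau^{-1/2}$. All lower bounds use instances that depend on $\tau$, chosen starting points and small initial smoothing.

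## 1 Introduction

We study the regression problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n r(|x_i|),\tag{P}$$

where $\lambda>0$. The loss is either least squares, $f(x)=\frac12\|Ax-b\|^2$, or logistic, $f(x)=\sum_j\ell(\langle b_j,x\rangle)$. Here $\ell(t)=\log(1+e^{-t})$, and the labels are absorbed into the vectors $b_j$. The following assumption is in force throughout.

**Assumption 1.** The function $r$ is continuous on $[0,\infty)$ with $r(0)=0$. On $(0,\infty)$ it is real analytic, with $r'>0$, $r''\le0$ and $r''\not\equiv0$.

Table 1 lists the five regularizers tabulated by Wang, Yang and Zhu [1]. All of them satisfy Assumption 1.

*Table 1. Regularizers and their fourth derivatives ($0<p<1$).*

| Regularizer | $r(t)$ | $r^{(4)}(t)$ | Sign |
|---|---|---|---|
| LPN | $t^p$ | $p(p-1)(p-2)(p-3)t^{p-4}$ | negative |
| LOG | $\log(1+t/p)$ | $-6(t+p)^{-4}$ | negative |
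| FRA | $t/(t+p)$ | $-24p(t+p)^{-5}$ | negative |
| EXP | $1-e^{-t/p}$ | $-p^{-4}e^{-t/p}$ | negative |
| TAN | $\arctan(t/p)$ | $24pt(p^2-t^2)(p^2+t^2)^{-4}$ | positive on $(0,p)$ |

The algorithm IReNA of [1] identifies signs by reweighted soft-thresholding and then takes Newton steps on the support. For its trust-region variant, [1, Section 3.4] bounds the length of this local phase by $\tilde O(\tau^{-3/2})$. That bound comes from the theory of general smooth nonconvex functions. In (P), however, the loss is convex, and all negative curvature comes from one scalar function. We ask how much this structure helps.

### 1.1 Related Work

**Upper bounds.** The local bound in [1] is taken from Curtis, Robinson, Royer and Wright [2]. Xia, Tao and Yin [3] recently bounded the number of subspace cubic Newton steps after identification, also by an analysis for general smooth functions. The exponent $3/2$ appears as well, with scaled or relaxed stationarity measures, for non-Lipschitz penalties [4] and for the $\ell_1$ penalty [5].

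**Lower bounds.** The exponent $3/2$ is sharp for general functions with Lipschitz Hessians [6, 7]. Those examples do not have the form (P) with a regression loss and a prescribed regularizer. The NP-hardness results for concave penalties in [8] concern global minimization. We know of no published example showing that the local bound is tight for these regression problems.

**Ideas used here.** Hu, Li, Meng and Yang [9] used the negative fourth derivative of $t^p$ to prove that local minimizers of $\ell_p$-regularized least squares are nondegenerate. They also showed that the Hessian is positive definite on a convex subset of each orthant. Lemma 5 below is a quantitative form of their argument.

Our hard instances contain a complex version of Nesterov's Chebyshev–Rosenbrock function [10], whose long descent paths were studied by Jarre [11]. Equally spaced features create a rotational symmetry, as in ring attractor networks [12]. The topological step in Theorem 3 is a linking argument of the kind used in minimax theory [13].

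### 1.2 Contributions

(i) **Exponent $3/2$ is necessary for TAN least squares and for logistic regression.** We construct instances of polylogarithmic dimension on which every descent sequence with bounded steps, started at a specified point, keeps its signs. Such a sequence must travel a distance $\Omega(1/\tau)$ before the gradient norm falls to $\tau$ (Theorem 1). This yields lower bounds for several Newton-type methods (Corollary 1).

(ii) **Exponent $1/2$ is sufficient for least squares when $r^{(4)}<0$.** If the nonzero entries stay in a fixed compact interval away from zero, the trust-region method needs no modification to achieve it. The constant is independent of the design matrix (Theorem 2).

(iii) **Exponent $1/2$ cannot be lowered for that method.** The dependence on both $s$ and $\tau$ is attained up to logarithmic factors, for support sizes from order $\log^2(1/\tau)$ to order $\tau^{-1/2}$ (Theorem 3).

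*Table 2. Worst-case length of the local trust-region phase. Here $\Delta=O(s)$, and $s$ is polylogarithmic in the last two rows.*

| Loss | Regularizer | Exponent in [1] | Upper bound | Lower bound |
|---|---|---|---|---|
| Least squares | LPN, LOG, FRA, EXP | $3/2$ | $\tilde O(s\tau^{-1/2})$, Theorem 2 | $\tilde\Omega(s\tau^{-1/2})$, Theorem 3 |
| Least squares | TAN | $3/2$ | $\tilde O(\tau^{-3/2})$ [1, 2] | $\Omega(\tau^{-3/2})$, Corollary 1 |
| Logistic | all five | $3/2$ | $\tilde O(\tau^{-3/2})$ [1, 2] | $\Omega(\tau^{-3/2})$, Corollary 1 |

The lower bounds apply to the stated methods and are not oracle bounds for arbitrary algorithms. The instances vary with $\tau$, so the bounds are consistent with fast asymptotic convergence on a fixed problem.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf 1$ is the all-ones vector. We regard $\mathbb C^m$ as $\mathbb R^{2m}$ and write $\mathrm i=\sqrt{-1}$. Scalar functions act on vectors entrywise. Throughout, $0<\tau\le1/2$ and $\sigma:=\sqrt\tau$.

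The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $\lambda$, $r$, the algorithm's parameters and the fixed numbers $\delta,R,D$ below. A tilde hides powers of $\log(1/\tau)$.

## 2 The Local Phase and the Hard Instances

### 2.1 Subspace Trust-Region Iterations

Let $F(x;\epsilon):=f(x)+\lambda\sum_i r(|x_i|+\epsilon_i)$. After identification, we delete the zero coordinates and reflect the negative ones. Both losses keep their form, and the remaining $s$ variables are positive.

> **Algorithm 1. Local trust-region phase of IReNA**
>
> **Require:** $x^0>0$, $0\le\epsilon^0\le\mathbf 1$, $0<\rho_0\le\bar\rho$, $\eta,\gamma_1,\gamma_\epsilon\in(0,1)$, $\gamma_2>1$ and $\gamma_3\in(0,1]$.
>
> For $k=0,1,\dots$:
>
> 1. Let $g^k,H^k$ be the gradient and Hessian of $F(\cdot;\epsilon^k)$ at $x^k$. Stop if $\|g^k\|\le\tau$ and $H^k\succeq-\sigma I$.
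> 2. Let $d^k$ minimize $\langle g^k,d\rangle+\frac12\langle d,(H^k+\sigma I)d\rangle$ over $\|d\|\le\rho_k$. Set $\tilde x^k=\max\{x^k+d^k,0\}$ and $\mathrm{pred}_k=-\langle g^k,d^k\rangle-\frac12\langle d^k,H^kd^k\rangle$.
> 3. If $F(x^k;\epsilon^k)-F(\tilde x^k;\epsilon^k)\ge\eta\,\mathrm{pred}_k$, accept $x^{k+1}=\tilde x^k$. Set $\rho_{k+1}=\min\{\gamma_2\rho_k,\bar\rho\}$ if $\|d^k\|\ge\gamma_3\rho_k$, and $\rho_{k+1}=\rho_k$ otherwise.
> 4. If the step is rejected, set $x^{k+1}=x^k$ and $\rho_{k+1}=\gamma_1\|d^k\|$.
> 5. Choose $0\le\epsilon^{k+1}\le\gamma_\epsilon\epsilon^k$.

In [1], acceptance is described simply as non-increase of the objective. The theorem quoted there is proved in [2] with the ratio test and the regularization $\sigma$, so we use that version, on the whole support.

A run is **$(\delta,R)$-stable** if all its iterates lie in $[\delta,R]^s$, where $\delta>0$. This is the regime described by [1, Assumption 2 and Proposition 2]. We write $\Delta:=F(x^0;\epsilon^0)-\inf F$.

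The optimality conditions of the subproblem give a number $\sigma_k\ge\sigma$ with

$$(H^k+\sigma_kI)d^k=-g^k,\qquad H^k+\sigma_kI\succeq0,\qquad \sigma_k=\sigma\ \text{ if }\|d^k\|<\rho_k.\tag{1}$$

Hence $\mathrm{pred}_k\ge\frac12\sigma_k\|d^k\|^2$. Since $r$ is increasing, $F(x^k;\epsilon^k)$ is nonincreasing in $k$, and each accepted step satisfies

$$F(x^k;\epsilon^k)-F(x^{k+1};\epsilon^{k+1})\ge\tfrac12\eta\sigma\|d^k\|^2.\tag{2}$$

### 2.2 A Scalar Envelope

To cover both losses, we build the instances from a general scalar function $\hat r$.

**Assumption 2.** The function $\hat r:\mathbb R\to[0,\infty)$ is continuous, and is real analytic near some $t_0>0$. Moreover, $\hat r''(t_0)<0$, $\hat r'''(t_0)\ne0$ and $\hat r^{(4)}(t_0)\ne0$.

If $r^{(4)}$ has a given strict sign somewhere, it has that sign on an interval. On this interval $r''$ and $r'''$ have finitely many zeros. Thus $\hat r=\lambda r(|\cdot|)$ satisfies Assumption 2 with $\hat r^{(4)}(t_0)$ of that sign.

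Set $\mu=-\hat r''(t_0)/2$ and $\varsigma=\operatorname{sgn}\hat r^{(4)}(t_0)$, and define

$$\psi(t):=\hat r(t_0+t)-\hat r(t_0)-\hat r'(t_0)t+\mu t^2=\psi_3t^3+\psi_4t^4+\cdots.$$

The next lemma describes a Moreau envelope of $\psi$ near zero.

**Lemma 1.** There exist $\Lambda>0$, $u_0\in(0,t_0/4)$ and functions $\chi,\varphi$, analytic near zero, with the following properties.

(i) $\psi$ is analytic on $[-u_0,u_0]$, and $|\psi''|\le\Lambda/2$ there.

(ii) $\chi(y)=y+O(y^2)$ and $\varphi'(y)=\psi'(\chi(y))=\Lambda(y-\chi(y))$.

(iii) $\varphi(y)=\psi_3y^3+\varphi_4y^4+\cdots$, with $\operatorname{sgn}\varphi_4=\varsigma$.

(iv) For all small $|y|$ and every $t\in\mathbb R$,
$$\psi(t)+\tfrac\Lambda2(t-y)^2\ge\varphi(y)+\tfrac\Lambda4(t-\chi(y))^2,$$
with equality at $t=\chi(y)$.

*Proof.* Choose $u_0<t_0/4$ so that $\psi$ is analytic near $[-2u_0,2u_0]$. There is a constant $C_0$ such that

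$$\psi(t)\ge\psi(t')+\psi'(t')(t-t')-C_0(t-t')^2\qquad(|t'|\le u_0,\ t\in\mathbb R).$$

For $|t|\le2u_0$, this is Taylor's theorem. For $|t|>2u_0$, it holds because $\hat r\ge0$ gives $\psi(t)\ge-C(1+|t|)$, while $|t-t'|\ge|t|/2>u_0$.

Take $\Lambda\ge4C_0$ so large that (i) holds and $\Lambda>9\psi_3^2/(2|\psi_4|)$. Let $\chi$ be the local inverse of $t\mapsto t+\psi'(t)/\Lambda$, and set $\varphi(y)=\psi(\chi(y))+\frac\Lambda2(\chi(y)-y)^2$. Differentiation gives (ii). Since $\chi(y)=y-3\psi_3y^2/\Lambda+O(y^3)$, we obtain $\varphi_4=\psi_4-9\psi_3^2/(2\Lambda)$, which proves (iii). The displayed inequality with $t'=\chi(y)$ gives (iv). ∎

### 2.3 The Design Matrix

Let $m$ and $K\ge m$ be integers, and let $0<a\le1/m$. Every statement in the rest of this section holds for sufficiently large $m$, uniformly in $K$ and $a$. Put

$$n=(2m-1)K,\quad \beta=\Big(-\frac{\varphi_4a}{\psi_3}\Big)^{1/3},\quad E=\tfrac38|\varphi_4|Ka^4,\quad L=2^ma\sqrt K,\quad\kappa=10^{-6},$$

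where the cube root is real. The objective will fall by order $E$ along a curve whose length is of order $L$.

With $\omega=e^{2\pi\mathrm i/K}$, define a real-linear map $B:\mathbb C^m\to\mathbb R^n$. For $0\le l<K$, the vector $Bz$ has two groups of entries:

$$a\operatorname{Re}(\omega^lz_j)\quad(1\le j\le m),\qquad a\beta\operatorname{Re}(\omega^lz_j+\omega^{2l}z_{j+1})\quad(1\le j<m).$$

Orthogonality of the Fourier modes and $|\beta|\le1/2$ give

$$\tfrac12a^2K\,I\preceq B^\top B\preceq a^2K\,I.\tag{3}$$

On the set $\mathcal Z:=\{z:\max_j|z_j|\le2\}$, we have $\|Bz\|_\infty\le2a$. Define

$$q(z)=E\Big[\varsigma\Big(1+\sum_{j=2}^m|z_j|^2-2|z_m|^2\Big)+\kappa\operatorname{Re}z_1\Big],\qquad Q(u)=\min_z\Big\{\tfrac\Lambda2\|u-Bz\|^2+q(z)\Big\}.$$

Since $\|\nabla^2q\|\le2E$, the matrix $W=\Lambda B^\top B+\nabla^2q$ satisfies $W\succeq\frac14\Lambda a^2KI$. The minimizer is therefore the affine function $Z(u)=W^{-1}(\Lambda B^\top u-\nabla q(0))$, and

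$$\|Z(u)-Z(u')\|\le\frac4{a\sqrt K}\|u-u'\|.\tag{4}$$

Let $P$ be the orthogonal projector onto $\ker B^\top$. From (3) and $\nabla^2Q=\Lambda I-\Lambda^2BW^{-1}B^\top$, we get

$$\nabla Q(u)=\Lambda(u-BZ(u)),\qquad\|\nabla^2Q-\Lambda P\|\le Ca^2,\qquad\|\nabla Q(0)\|\le Ca^3\sqrt K.\tag{5}$$

Write $u=x-t_0\mathbf 1$, and define the loss

$$f_0(x)=Q(u)+\mu\|u\|^2-\hat r'(t_0)\langle\mathbf 1,u\rangle+\text{const}.$$

By (5), its Hessian lies between $\mu I$ and $(\Lambda+3\mu)I$. We choose the constant so that $\min f_0=0$. Then

$$f_0(x)=\tfrac12\|Ax-b\|^2,\qquad \mu I\preceq A^\top A\preceq(\Lambda+3\mu)I,\tag{6}$$

for a square matrix $A$. On $\mathcal B:=[t_0/2,3t_0/2]^n$, we have $\|\nabla f_0\|\le C\sqrt n$, and hence $f_0\le Cn$. Up to an additive constant, $f_0(x)+\sum_i\hat r(x_i)$ equals

$$G(u):=Q(u)+\sum_{i=1}^n\psi(u_i).$$

### 2.4 The Reduced Objective

Minimizing over $u$ for fixed $z$ leads to the function

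$$\Pi(z):=q(z)+\sum_{i=1}^n\varphi((Bz)_i),\qquad z\in\mathcal Z.$$

We compare it with the squared norm of the angle-doubling residual

$$\Theta(z):=(z_2-z_1^2,\ \dots,\ z_m-z_{m-1}^2,\ |z_m|^2-1)\in\mathbb C^{m-1}\times\mathbb R.$$

**Lemma 2.** On $\mathcal Z$,

$$\Pi(z)=E\big[\varsigma\|\Theta(z)\|^2+\kappa\operatorname{Re}z_1+\mathcal R(z)\big],\qquad|\mathcal R|+\|\nabla\mathcal R\|\le\kappa.\tag{7}$$

If also $\operatorname{Im}z_1\ge1/2$, then $\|\nabla\Pi(z)\|\ge2^{-m-3}\kappa E$.

*Proof.* Expand $\varphi$ in its Taylor series, whose $k$th coefficient has modulus at most $C^k$. When $2k<K$, the sum over $l$ of a degree-$k$ term is $K$ times its mean over the circle, with $\omega^l$ replaced by $e^{\mathrm i\theta}$.

The mean of $[\operatorname{Re}(e^{\mathrm i\theta}z_j)]^k$ is zero for odd $k$, and is $\frac38|z_j|^4$ for $k=4$. The mean of $[\operatorname{Re}(e^{\mathrm i\theta}z_j+e^{2\mathrm i\theta}z_{j+1})]^3$ is $\frac34\operatorname{Re}(z_j^2\bar z_{j+1})$. In particular,

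$$\sum_i(Bz)_i^3=\tfrac34Ka^3\beta^3\sum_{j<m}\operatorname{Re}(z_j^2\bar z_{j+1}).\tag{8}$$

The quartic terms of the first group and the cubic terms of the second therefore sum to

$$\varsigma E\Big[\sum_{j\le m}|z_j|^4-2\sum_{j<m}\operatorname{Re}(z_j^2\bar z_{j+1})\Big].$$

Adding $q$ gives the first two terms of (7). The remaining terms have degree at least six in the first group and at least four in the second. Thus

$$|\mathcal R|+\|\nabla\mathcal R\|\le Cm(a^2+\beta^4)\le Cm^{-1/3}\le\kappa.$$

For the gradient bound, consider the rotations $z_j\mapsto e^{\mathrm i2^{j-1}t}z_j$. Their velocity $\dot z=(\mathrm i2^{j-1}z_j)_j$ has norm at most $2^{m+1}$. These rotations preserve $\|\Theta\|^2$. They also preserve every circle mean above, because they only shift $\theta$.

Consequently, only degrees $k\ge K/2$ contribute to $\langle\nabla\mathcal R,\dot z\rangle$. Using $K\ge m$ and $a\le1/m$, we find

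$$|\langle\nabla\mathcal R,\dot z\rangle|\le Cm2^m(Ca)^{K/2-4}\le\kappa/4.$$

The derivative of $\operatorname{Re}z_1$ along $\dot z$ is $-\operatorname{Im}z_1$. Hence $|\langle\nabla\Pi,\dot z\rangle|\ge\kappa E/4$ when $\operatorname{Im}z_1\ge1/2$. Dividing by $\|\dot z\|$ completes the proof. ∎

The curve $\Theta=0$ is thus a slightly tilted valley when $\varsigma=1$, and a slightly tilted ridge when $\varsigma=-1$. Its slope is exponentially small in $m$. The rotational symmetry prevents the much larger remainder $\mathcal R$ from creating stationary points where $\operatorname{Im}z_1\ge1/2$. We next transfer these facts to $G$.

**Lemma 3.** Let $u\in\mathbb R^n$ satisfy $z:=Z(u)\in\mathcal Z$, and put $v=u-\chi(Bz)$.

(i) $G(u)\ge\Pi(z)+\frac\Lambda4\|v\|^2$.

(ii) If $\|u\|_\infty\le u_0$, then
$$\tfrac\Lambda2\|v\|\le\|\nabla G(u)\|\le\tfrac{3\Lambda}2\|v\|,\qquad G(u)\le\Pi(z)+\tfrac3\Lambda\|\nabla G(u)\|^2.$$

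(iii) If $\|u\|_\infty\le u_0$ and $\operatorname{Im}z_1\ge1/2$, then $\|\nabla G(u)\|\ge\kappa E/(16L)$.

Moreover, for any $z'\in\mathcal Z$, the point $u'=\chi(Bz')$ satisfies

$$G(u')\le\Pi(z'),\qquad\|Z(u')-z'\|\le Ca^2\sqrt m,\qquad\|\nabla G(u')\|\le Ca^3\sqrt{mK}.\tag{9}$$

*Proof.* Let $h_i(t)=\psi(t)+\frac\Lambda2(t-(Bz)_i)^2$. Then $G(u)=q(z)+\sum_ih_i(u_i)$, so Lemma 1(iv) gives (i).

By (5), $\nabla_iG(u)=h_i'(u_i)$. Also, $h_i'$ vanishes at $\chi((Bz)_i)$, and $\Lambda/2\le h_i''\le3\Lambda/2$ on $[-u_0,u_0]$. This proves (ii).

Optimality of $z$ gives $\nabla q(z)=\Lambda B^\top(u-Bz)$. With Lemma 1(ii), this yields $\nabla\Pi(z)=\Lambda B^\top v$. By (3) and (ii), $\|\nabla\Pi(z)\|\le2a\sqrt K\|\nabla G(u)\|$. Lemma 2 now gives (iii).

For (9), use $z'$ as a candidate in the minimum defining $Q(u')$. This gives the first inequality. The gradient of the minimized function at $z'$ is $\nabla\Pi(z')$, so $z'-Z(u')=W^{-1}\nabla\Pi(z')$. By (7), $\|\nabla\Pi(z')\|\le CE\sqrt m$, which gives the second inequality. The third follows from $\nabla G(u')=\Lambda B(z'-Z(u'))$. ∎

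### 2.5 Length of the Curve

Let $\mathcal T=\{z:\|\Theta(z)\|\le1/100\}$ and $z^*=(\mathrm i,-1,1,\dots,1)$. Note that $\Theta(z^*)=0$.

**Lemma 4.** Every point within distance $1/2$ of $\mathcal T$ belongs to $\mathcal Z$. Furthermore, suppose that the points $z^k=Z(u^k)$, $0\le k\le N$, lie in $\mathcal T$ and satisfy

$$\|z^{k+1}-z^k\|\le\tfrac12,\qquad|z_1^0-\mathrm i|\le\tfrac1{10},\qquad\operatorname{Im}z_1^N<\tfrac12.$$

Then $\sum_{k<N}\|u^{k+1}-u^k\|\ge L/32$.

*Proof.* For $z\in\mathcal T$, we have $\big||z_m|-1\big|\le0.01$ and $\big||z_j|^2-1\big|\le0.01+\big||z_{j+1}|-1\big|$. Backward induction gives $\big||z_j|-1\big|\le0.02$ for all $j$. This proves the first claim.

We can therefore choose arguments $\theta_j^k$ of $z_j^k$ with

$$|\theta_j^{k+1}-\theta_j^k|\le2|z_j^{k+1}-z_j^k|\le1.$$

The number $\theta_{j+1}^k-2\theta_j^k$ is within $0.02$ of a multiple of $2\pi$. It changes by at most $3$ in one step, so the multiple does not depend on $k$. The total rotations $\vartheta_j=\theta_j^N-\theta_j^0$ thus satisfy $|\vartheta_{j+1}-2\vartheta_j|\le0.04$.

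The endpoint conditions give $|\vartheta_1|\ge0.9$. Hence $|\vartheta_m|\ge2^{m-1}(0.9-0.04)\ge2^{m-2}$, and so $\sum_k|z_m^{k+1}-z_m^k|\ge2^{m-3}$. Inequality (4) completes the proof. ∎

## 3 Complexity Analysis

### 3.1 Lower Bounds for a Positive Fourth Derivative and for Logistic Loss

**Theorem 1 (Long descent paths).** Fix $D>0$ and consider either

(a) the least-squares loss, with $r^{(4)}(t)>0$ for some $t>0$, or

(b) the logistic loss, with any $r$ satisfying Assumption 1.

There are constants $t_0,c,C>0$ such that, for every sufficiently small $\tau$, there exist an instance of (P) with $n\le C\log^5(1/\tau)$ and a point $x^0$ with the following properties.

The loss is convex and coercive, its gradient and Hessian are $C$-Lipschitz, and $F(x^0)-\inf F\le Cn$. In case (a), $cI\preceq A^\top A\preceq CI$. Every sequence starting at $x^0$ with

$$F(x^k)\le F(x^0)+c,\qquad\|x^{k+1}-x^k\|\le D\tag{10}$$

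satisfies:

(i) $x^k\in[t_0/2,3t_0/2]^n$ and $F(x^k)\ge F(x^0)-C$ for all $k$;

(ii) if $\|\nabla F(x^N)\|<2\tau$, then $\sum_{k<N}\|x^{k+1}-x^k\|\ge c/\tau$.

*Proof.* **Case (a).** Apply Section 2 with $\hat r=\lambda r(|\cdot|)$, $\varsigma=1$ and $f=f_0$. Take $a=1/m$ and $K=\lceil c_0m^4\rceil$, where the constant $c_0>0$ is so small that $24\kappa E/\Lambda\le u_0^2/4$ for large $m$. Then

$$E\asymp1,\qquad a\sqrt K\asymp m,\qquad L\asymp m2^m,\qquad n\asymp m^5.$$

Let $m$ be the largest integer with $\kappa E/(16L)\ge3\tau$. Then $m\asymp\log(1/\tau)$ and $L\asymp1/\tau$. Set $u^0=\chi(Bz^*)$ and $x^0=t_0\mathbf 1+u^0$. The assertions about the loss and the initial gap follow from (6) and the bound $f_0\le Cn$ on $\mathcal B$.

By (7) and (9), $G(u^0)\le\kappa E$. Take $c\le\kappa E$ in (10). The points $u^k=x^k-t_0\mathbf 1$ then satisfy

$$G(u^k)\le3\kappa E.\tag{11}$$

Put $z^k=Z(u^k)$. By (4), $\|z^{k+1}-z^k\|\le CD/m\le1/2$. By (9), $\|z^0-z^*\|\le1/10$, so $z^0\in\mathcal Z$.

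Whenever $z^k\in\mathcal Z$, Lemma 3(i), (7) and (11) give

$$\|\Theta(z^k)\|^2+\frac\Lambda{4E}\|u^k-\chi(Bz^k)\|^2\le6\kappa,\qquad G(u^k)\ge-3\kappa E.\tag{12}$$

Thus $z^k\in\mathcal T$, and Lemma 4 gives $z^{k+1}\in\mathcal Z$. By induction, (12) holds for every $k$. It also gives $\|u^k\|_\infty\le Ca+u_0/2\le u_0$. This proves (i).

If $\|\nabla G(u^N)\|<3\tau$, then Lemma 3(iii) forces $\operatorname{Im}z_1^N<1/2$. Lemma 4 now proves (ii).

**Case (b).** Choose $t_0$ with $r''(t_0)<0$. For $\alpha>0$, set

$$J_0=\Big\lfloor\frac{\lambda|r''(t_0)|}{2\alpha^2\ell''(\alpha t_0)}\Big\rfloor,\qquad\hat r(t)=\lambda r(|t|)+J_0\,\ell(\alpha t).$$

We have $\ell^{(k)}(y)\sim(-1)^ke^{-y}$ as $y\to\infty$. Hence, as $\alpha\to\infty$,

$$\hat r''(t_0)\to\tfrac12\lambda r''(t_0)<0,\qquad\hat r'''(t_0)\to-\infty,\qquad\hat r^{(4)}(t_0)\to+\infty.$$

Fix $\alpha$ so that Assumption 2 holds with $\varsigma=1$. Construct $f_0$ and $x^0$ as in case (a).

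It remains to replace $f_0$ by a logistic loss. Let $A_i$ be the rows of $A$. For an integer $J\geq1$, put

$$f_J(x)=J^2\sum_i\Big[\ell\Big(\frac{\sqrt2\langle A_i,x\rangle}J\Big)+\ell\Big(-\frac{\sqrt2\langle A_i,x\rangle}J\Big)\Big]+J\,\ell\Big(\frac{2\langle A^\top b,x\rangle}J\Big).$$

Then $f(x):=f_J(x)+J_0\sum_i\ell(\alpha x_i)$ is a logistic loss with repeated samples.

Since $\ell(y)=\log2-y/2+\log\cosh(y/2)$, the functions $f_J-f_J(0)$ converge to $f_0-f_0(0)$ in $C^1$ on compact sets. Their Hessians are at most $A^\top A+J^{-1}A^\top bb^\top A$, and their third derivatives tend to zero uniformly on $\mathbb R^n$. They are convex and their limit is strongly convex. Thus, for large $J$, the function $f_J$ is coercive and $f_J(x^0)-\min f_J\le Cn$. This proves the assertions about the loss and the initial gap.

Finally, take $J$ so large that the value error is at most $\kappa E/2$ and the gradient error is at most $\tau$ on the $D$-neighborhood of $\mathcal B$. If $x^k\in\mathcal B$, then (10) implies (11) at $k+1$. The induction of case (a) therefore applies. Also, $\|\nabla F(x^N)\|<2\tau$ implies $\|\nabla G(u^N)\|<3\tau$, so (ii) follows as before. ∎

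The length bound becomes an iteration bound under a sufficient decrease condition.

**Corollary 1.** On an instance from Theorem 1, start at $x^0$ with $\|\epsilon^0\|_1\le c\tau$, for a sufficiently small constant $c$. Suppose that $0\le\epsilon^{k+1}\le\epsilon^k$, that all steps have length at most $D$, and that

$$F(x^k;\epsilon^k)-F(x^{k+1};\epsilon^{k+1})\ge\xi\|x^{k+1}-x^k\|^\nu$$

for some $\xi>0$ and $\nu\in\{2,3\}$. Then the signs never change, and $\|\nabla F(x^N;\epsilon^N)\|\le\tau$ implies

$$N\ge c\,\xi^{1/(\nu-1)}\tau^{-\nu/(\nu-1)}.$$

In particular, for $D\ge\bar\rho$, the run of Algorithm 1 is $(t_0/2,3t_0/2)$-stable and needs at least $c\tau^{-3/2}$ iterations.

*Proof.* On $\mathcal B$, smoothing changes the value and gradient by at most $C\|\epsilon^0\|_1$. Hence

$$F(x^k)\le F(x^k;\epsilon^k)\le F(x^0;\epsilon^0)\le F(x^0)+C\|\epsilon^0\|_1,$$

and Theorem 1 applies. Part (i) bounds the total decrease by $C$. Since $\|\nabla F(x^N)\|<2\tau$, part (ii) and Hölder's inequality give

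$$c/\tau\le\sum_{k<N}\|x^{k+1}-x^k\|\le N^{1-1/\nu}(C/\xi)^{1/\nu}.$$

For Algorithm 1, inequality (2) allows $\nu=2$ and $\xi=\eta\sigma/2$. ∎

With a fixed cap on the step length, the corollary also gives $\Omega(\tau^{-3/2})$ for methods with a fixed cubic decrease condition. Under such a cap, it gives $\Omega(\tau^{-2})$ for the fixed quadratic decrease condition in the line searches of [1].

### 3.2 Upper Bound for a Negative Fourth Derivative

When $r^{(4)}<0$, approximate second-order stationary points in the same orthant have almost the same objective value.

**Lemma 5.** Let $f$ be quadratic, and let $\mathcal I\subset(0,\infty)$ be an interval on which $\lambda r^{(4)}\le-M_4<0$. Suppose that $x,y\in\mathcal I^s$ and $\alpha_1,\alpha_2\ge0$ satisfy

$$\|\nabla F(x)\|\le\alpha_1,\qquad\nabla^2F(x)\succeq-\alpha_2I,\qquad\nabla^2F(y)\succeq-\alpha_2I.$$

Then $F(x)-F(y)\le C(s^{1/3}\alpha_1^{4/3}+s\alpha_2^2)$, where $C$ depends only on $M_4$.

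*Proof.* Let $h=\|y-x\|$ and $\phi(t)=F(x+t(y-x))$. By Cauchy–Schwarz, $\phi^{(4)}\le-M_4h^4/s$. Thus $\phi''(t)-\frac{M_4h^4}{2s}t(1-t)$ is concave on $[0,1]$. It is at least $-\alpha_2h^2$ at both endpoints, and therefore throughout. It follows that

$$F(y)-F(x)=\phi'(0)+\int_0^1(1-t)\phi''(t)\,dt\ge-\alpha_1h-\frac{\alpha_2h^2}2+\frac{M_4h^4}{24s}.$$

Minimizing the right-hand side over $h\ge0$ proves the claim. ∎

**Theorem 2 (Improved local complexity).** Let $f$ be a least-squares loss, and suppose that $r^{(4)}<0$ on $(0,\infty)$. Every $(\delta,R)$-stable run of Algorithm 1 stops within

$$C(s+\Delta)\,\tau^{-1/2}\log^2(1/\tau)$$

iterations. The constant $C$ does not depend on $A$, $b$ or $s$.

*Proof.* Put $S=s+\Delta$, $h_k=\|d^k\|$ and $\Omega=[\delta/2,R+\delta/2]^s$. The regularizer is separable and $f$ is quadratic. Hence each $\nabla^2F(\cdot;\epsilon^k)$ is $M$-Lipschitz on $\Omega$, with $M$ independent of $A,b,s$.

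There is an index $k_0\le C\log(s/\tau)$ from which on smoothing changes the value, gradient and Hessian on $\Omega$ by at most $\tau/4$. We may assume that the run continues beyond $k_0$.

**Rejected steps.** If $h_k\le\delta/2$, then $\tilde x^k=x^k+d^k\in\Omega$. Rejection of such a step implies $(1-\eta)\mathrm{pred}_k\le Mh_k^3/6$, and hence

$$\mathrm{pred}_k\le Ch_k^3,\qquad\sigma\le\sigma_k\le Ch_k.\tag{13}$$

Every rejected step therefore has length at least $c\sigma$. Thus $\rho_k\ge c\sigma$ for all $k$, and at most $C\log(1/\tau)$ rejections occur consecutively.

**Termination.** Choose a constant $c_1>0$ such that $c_1\sigma\le\min\{\delta/2,\inf_k\rho_k\}$ and $c_1+Mc_1^2/2\le1/2$. Call an accepted step with $k\ge k_0$ *long* if $h_k\ge c_1\sigma$, and *short* otherwise.

A short step is interior, so (1) gives $\|\nabla F(x^{k+1};\epsilon^k)\|\le\sigma h_k+Mh_k^2/2\le\tau/2$. The gradient test then holds at $x^{k+1}$ for all later smoothing vectors. Until the next acceptance, the method continues only if the curvature test fails, and then (1) forces a boundary step. Hence the next accepted step, if there is one, is long.

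By (2), each long step decreases the objective by at least $c\sigma^3$. The method therefore stops at some $\bar x$, and $\nabla^2F(\bar x)\succeq-2\sigma I$.

**Geometric decrease.** Define

$$\Gamma_k=F(x^k;\epsilon^k)-F(\bar x)+S\tau.$$

This sequence is nonincreasing and lies in $[S\tau,2S]$. We claim that

$$\Gamma_{k+1}\le CSh_k^2\tag{14}$$

for every rejected step with $k\ge k_0$ and every long interior step.

The claim is immediate if $h_k>\delta/2$. Otherwise, $\sigma\le\sigma_k\le Ch_k$ in both cases. By (1) and the Lipschitz bound,

$$\|\nabla F(\tilde x^k)\|\le Ch_k^2,\qquad\nabla^2F(\tilde x^k)\succeq-Ch_kI.$$

Lemma 5 gives $F(\tilde x^k;\epsilon^k)-F(\bar x)+S\tau\le CSh_k^2$. For an accepted step, this proves (14). For a rejected step, combine it with $F(x^k;\epsilon^k)<F(\tilde x^k;\epsilon^k)+\eta\,\mathrm{pred}_k$ and (13).

Now consider an accepted boundary step with $k\ge k_0$. If a rejection occurred in $[k_0,k)$, let $j$ be the last one. Then $h_k=\rho_k\ge\gamma_1h_j$, so (14) at $j$ implies (14) at $k$, with a larger constant. Between $k_0$ and the first subsequent rejection, radius expansion permits only $C\log(1/\tau)$ boundary steps with $\rho_k<\bar\rho$. Boundary steps with $\rho_k=\bar\rho$ satisfy (14) because $\Gamma_{k+1}\le2S$.

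Thus all but $C\log(1/\tau)$ long steps satisfy (14). For these steps, (2) yields

$$\Gamma_k\ge(1+c\sigma/S)\,\Gamma_{k+1}.$$

There are at most $CS\sigma^{-1}\log(2/\tau)$ of them. Including the short steps, the rejections and the first $k_0$ iterations gives the stated bound. ∎

### 3.3 A Matching Lower Bound

For $\varsigma=-1$, the curve is a ridge, and a descent method can leave it. We show that some starting points keep Algorithm 1 near the ridge until it stops.

**Theorem 3 (Tightness).** Suppose that $r^{(4)}(t)<0$ for some $t>0$. There is $t_0>0$ such that the following holds for all sufficiently small $\tau$ and every integer $1\le J\le\tau^{-1/2}$.

There exist a least-squares instance with $s\asymp J\log^2(1/\tau)$ variables and $cI\preceq A^\top A\preceq CI$, a nonempty open set of starting points, and a number $\bar\epsilon>0$. From any of these points, with $\|\epsilon^0\|\le\bar\epsilon$, the run of Algorithm 1 is $(t_0/2,3t_0/2)$-stable, has $\Delta\le Cs$, accepts every step, and lasts at least

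$$\frac{c\,s\,\tau^{-1/2}}{\log^C(1/\tau)}$$

iterations.

*Proof.* Apply Section 2 with $\hat r=\lambda r(|\cdot|)$, $\varsigma=-1$ and

$$K=m,\qquad a^2=\sigma m^{-c_*},\tag{15}$$

where $c_*\ge1$ is the constant of Lemma A in the Appendix. Then $E/L\asymp m^{(1-3c_*)/2}2^{-m}\tau^{3/4}$. Let $m$ be the largest integer with $\sqrt J\,\kappa E/(16L)\ge2\tau$. Uniformly in $J$,

$$m\asymp\log(1/\tau),\qquad\sqrt J\,E/L\asymp\tau.\tag{16}$$

In particular, $am\to0$. We first work with one copy of $G$ and without smoothing.

**A continuous descent map.** Define

$$\mathcal U=\{u:\ \|u\|_\infty\le u_0,\ Z(u)\in\mathcal Z,\ \|\nabla G(u)\|\le a^2\}.$$

By Lemma A, the step $d(u)=-(\nabla^2G(u)+\sigma I)^{-1}\nabla G(u)$ is continuous on $\mathcal U$ and has norm at most $a$. We switch it off away from the ridge by setting

$$t(u)=\min\big\{1,\max\{0,\,3-600\|\Theta(Z(u))\|\}\big\},\qquad\mathcal N(u)=u+t(u)d(u).$$

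If $t(u)>0$, then $Z(u)\in\mathcal T$, and by (4) the step moves $Z(u)$ by at most $4/\sqrt m\le1/2$. Lemmas 4 and A show that $\mathcal N$ maps $\mathcal U$ continuously into itself and does not increase $G$.

**A disk across the ridge.** For $\zeta\in\mathbb C^{m-1}\times\mathbb R$ with $\|\zeta\|\le1/100$, define $z(\zeta)$ backwards by

$$z_m=\sqrt{1+\zeta_m},\qquad z_j=z_j^*\sqrt{(z_{j+1}-\zeta_j)/z_{j+1}^*},$$

using principal square roots. Induction gives $|z_j-z_j^*|\le1/50$. Thus $z(\zeta)$ is continuous, and $\Theta(z(\zeta))=\zeta$.

Put $u^0(\zeta)=\chi(Bz(\zeta))$. By (9), $u^0(\zeta)\in\mathcal U$ and

$$\|\Theta(Z(u^0(\zeta)))-\zeta\|\le Ca^2\sqrt m<1/200.$$

When $\|\zeta\|=1/100$, we therefore have $t(u^0(\zeta))=0$, and $\mathcal N$ fixes $u^0(\zeta)$.

Fix a large integer $N$. The continuous map $\Xi(\zeta)=\Theta(Z(\mathcal N^N(u^0(\zeta))))$ satisfies $\langle\Xi(\zeta),\zeta\rangle>0$ on the boundary of the disk. By the standard corollary of Brouwer's theorem, such a map has a zero. Let $u^0,\dots,u^N$ be the orbit corresponding to a zero, and put $z^k=Z(u^k)$.

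**The orbit takes only full steps.** By (7) and (9), $G(u^0)\le3\kappa E$. Since $\Theta(z^N)=0$, Lemma 3(i) gives $G(u^N)\ge-3\kappa E$. Also, $3a^4/\Lambda\le\kappa E$, because $E\asymp ma^4$. Monotonicity, Lemma 3(ii) and (7) now give

$$-3\kappa E\le G(u^k)\le E\big(-\|\Theta(z^k)\|^2+4\kappa\big)\qquad(0\le k\le N).$$

Thus $\|\Theta(z^k)\|\le\sqrt{7\kappa}<1/300$, and $t(u^k)=1$ throughout. Writing $d^k=d(u^k)$, Lemma A yields

$$\sum_{k<N}\|d^k\|^2\le24\kappa E/\sigma.\tag{17}$$

**Counting the steps.** We have $\|\nabla G(u^k)\|\le C\|d^k\|$, and the bound in (17) is independent of $N$. If $N$ was chosen large enough, there is therefore a first index $N_2<N$ with $\sqrt J\|\nabla G(u^{N_2})\|<\tau$. Let $N_1\le N_2$ be the first index with $\sqrt J\|\nabla G(u^{N_1})\|<2\tau$.

By Lemma 3(iii), $\operatorname{Im}z_1^{N_1}<1/2$. Lemma 4, Cauchy–Schwarz and (17) give $L/32\le(24\kappa EN_1/\sigma)^{1/2}$. Using (15) and (16), we conclude that

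$$N_1\ge\frac{c\sigma L^2}E\ge\frac{c\sigma JE}{\tau^2}\ge cJm^{1-2c_*}\tau^{-1/2}.\tag{18}$$

**The instance.** Take the direct sum of $J$ copies of the problem, so that $s=Jm(2m-1)$. Start each copy at $t_0\mathbf 1+u^0$, with $\epsilon^0=0$. The bounds on $A^\top A$ and $\Delta$ follow from Section 2.3.

For $k<N_2$, the vector $(d^k,\dots,d^k)$ has norm at most $\sqrt J\,a\le m^{-c_*/2}<\rho_0$. By Lemma A, the regularized Hessian is positive definite and this step passes the ratio test strictly. Inductively, no radius is reduced, and Algorithm 1 takes exactly these steps. The curvature test holds strictly throughout, so the run stops at an index between $N_1$ and $N_2$. Inequality (18) gives the claimed bound.

Up to index $N_2$, the regularized Newton iterates depend continuously on the starting point and the smoothing vectors. The following inequalities are all strict:

- positive definiteness of the regularized Hessians, and interiority of the steps;
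- the ratio tests, the curvature tests and the bounds $t_0/2<x_i^k<3t_0/2$;
- gradient norm greater than $\tau$ before $N_1$, and less than $\tau$ at $N_2$.

They therefore persist for nearby starting points and all sufficiently small $\epsilon^0$. ∎

**Remark 1.** On both families, the soft-thresholding trial of the full IReNA preserves signs at every iteration, provided its stepsize is at most a fixed $\bar\beta$. The local phase thus starts at once. Indeed, soft-thresholding is nonexpansive, so the trial moves coordinate $i$ by at most $\bar\beta|g_i^k|$.

In Theorem 3, this displacement tends to zero with $\tau$. In Theorem 1, inequality (12) and Lemma 3(ii) give $\|g^k\|\le\Lambda u_0$ for small $\tau$. The trial does not increase $F(\cdot;\epsilon^k)$, so Theorem 1(i) applies to it when $D\ge\bar\beta\Lambda u_0$.

## 4 Conclusion

For the five regularizers in Table 1, we have determined the worst-case exponent of the local trust-region phase of IReNA. With least squares, it is $1/2$ for LPN, LOG, FRA and EXP, and $3/2$ for TAN. With the logistic loss, it is $3/2$ for all five. Polylogarithmic support sizes suffice to attain these exponents, and the least-squares examples have bounded condition numbers.

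The results are asymptotic in $\tau$, and we have not optimized the constants. The open set in Theorem 3 may be very thin, so random initialization could allow a smaller exponent. Theorem 2 also leaves open the case in which $r^{(4)}$ is nonpositive but has zeros.

## Appendix

**Lemma A.** There is a constant $c_*\ge1$ with the following property. Suppose that (15) holds, that $m\asymp\log(1/\tau)$, and that $\tau$ is sufficiently small. For $u\in\mathcal U$, put $g=\nabla G(u)$ and $H=\nabla^2G(u)$.

Then $H\succeq-\frac\sigma2I$, and $d=-(H+\sigma I)^{-1}g$ satisfies $\|d\|\le a$. For every $t\in[0,1]$,

$$\|u+td\|_\infty\le u_0,\qquad\|\nabla G(u+td)\|\le a^2,$$

$$G(u)-G(u+td)\ge\tfrac{1+\eta}2\,\mathrm{pred}(t)\ge\tfrac14t^2\sigma\|d\|^2,$$

where $\mathrm{pred}(t)=-t\langle g,d\rangle-\frac12t^2\langle d,Hd\rangle$.

*Proof.* Write $X\lesssim Y$ if $X\le m^{c'}Y$ for small $\tau$, with an exponent $c'$ independent of $c_*$. Both $a$ and $\sqrt\sigma$ tend to zero faster than any power of $1/m$.

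Define $\|w\|_a=a\|w\|+\|Pw\|$. By Lemma 3(ii) and $\chi(y)=y+O(y^2)$, we have $\|u-BZ(u)\|\lesssim a^2$. Hence

$$\|u\|\lesssim a,\qquad\|u\|_a\lesssim a^2.\tag{19}$$

Consider the symmetric trilinear form $T(w,w',w'')=\sum_iw_iw_i'w_i''$, whose norm is at most one. By (3), (8) and polarization, its restriction to the range of $B$ has norm at most $Ca$. Splitting each argument into its components in that range and in $\ker B^\top$ gives

$$|T(w,w',w'')|\le C\big(\|w\|_a\|w'\|\|w''\|+\|w\|\|w'\|_a\|w''\|+\|w\|\|w'\|\|w''\|_a\big).\tag{20}$$

By (5) and the Taylor expansion of $\psi$,

$$\langle g,w\rangle=\Lambda\langle Pu,Pw\rangle+3\psi_3T(u,u,w)+O\big(a^3\sqrt K+a^2\|u\|+\|u\|^3\big)\|w\|,$$

$$\langle w,Hw\rangle=\Lambda\|Pw\|^2+6\psi_3T(u,w,w)+O\big(a^2+\|u\|^2\big)\|w\|^2.$$

Inserting (19) and (20) yields

$$|\langle g,w\rangle|\lesssim a^2\|w\|_a,\qquad\big|\langle w,Hw\rangle-\Lambda\|Pw\|^2\big|\lesssim a^2\|w\|^2+a\|Pw\|\|w\|.$$

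Recall that $a^2=m^{-c_*}\sigma$. For large $c_*$, Young's inequality therefore gives

$$\langle w,Hw\rangle\ge\tfrac\Lambda2\|Pw\|^2-\tfrac\sigma2\|w\|^2.$$

This proves the Hessian bound. Applying it to $d$, and using $a^2\le\sigma$, we obtain

$$c\|d\|_a^2\le\tfrac\Lambda2\|Pd\|^2+\tfrac\sigma2\|d\|^2\le-\langle g,d\rangle\lesssim a^2\|d\|_a.$$

Consequently,

$$\|d\|_a\lesssim a^2,\qquad\|d\|^2\lesssim a^4/\sigma=m^{-c_*}a^2,\qquad\sigma\|d\|\lesssim\sqrt\sigma\,a^2.\tag{21}$$

For large $c_*$, this gives $\|d\|=o(a)$ and $\sigma\|d\|=o(a^2)$. In particular, $\|u+td\|_\infty\le u_0$. Moreover,

$$\nabla G(u+td)=(1-t)g-t\sigma d+O(t^2\|d\|^2),$$

whose norm is at most $(1-t)a^2+t\,o(a^2)\le a^2$.

Finally, (19)–(21) show that the third derivative along the step satisfies

$$\Big|\sum_i\psi'''(u_i+td_i)d_i^3\Big|\le C|T(d,d,d)|+C(\|u\|+\|d\|)\|d\|^3\lesssim a^2\|d\|^2=m^{-c_*}\sigma\|d\|^2.$$

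On the other hand,

$$\mathrm{pred}(t)=\big(t-\tfrac12t^2\big)\langle d,(H+\sigma I)d\rangle+\tfrac12t^2\sigma\|d\|^2\ge\tfrac12t^2\sigma\|d\|^2.$$

For large $c_*$, the Taylor remainder is thus at most $\frac{1-\eta}2\mathrm{pred}(t)$. This proves the decrease estimate. ∎
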